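\documentclass{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\R{{\mathbb R}}
\def\N{{\mathcal N}}
\def\eps{\varepsilon}
\def\KL{{\rm KL}}
\def\Var{{\rm Var}}
\def\rd{{\rm rd}}

\begin{document}

\title{Noisy Optimization: the Optimal Convergence Rate for Each Number of Resamplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A fixed number $Y$ of resamplings is known to preserve the log-linear convergence of evolution strategies when the noise vanishes at the optimum faster than multiplicative noise \cite{cauwet}. We determine how fast an arbitrary black-box algorithm can converge in that setting and in its multiplicative limit. On the function $\|x-x^*\|^p$ with multiplicative log-normal noise of strength $\sigma$, the optimal log-linear rate in dimension $d\to\infty$ is
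\[
(1+o(1))\,\frac{\alpha}{dY},\qquad\mbox{where}\qquad \frac{\sinh^2\alpha}{\alpha}=\frac{p^2Y}{8\sigma^2d},
\]
uniformly in $Y\geq1$ and in bounded $\sigma>0$. For $p=2$ and $Y\geq d^{2/3}$, the same law holds for averages of any regular noise. When the noise scales as $\|x-x^*\|^{pz/2}$ with $z>2$, the optimal convergence is superlinear, of order exactly $(1+p(z-2)/2)^{1/(dY)}$ in every dimension.
\end{abstract}

\section{Introduction}

A noisy objective function on $\R^d$ can only be sampled: a call at $x$ returns $f(x,\omega)$ for a fresh random $\omega$. The goal is to approach the minimizer $x^*$ of $\E f(x,\omega)$. The usual defence against noise is to evaluate each point several times.

We say that an algorithm \emph{uses $Y$ resamplings} if it proceeds by \emph{steps} as follows. At step $k$ it chooses a point $x_k$, as any measurable function of the earlier outcomes and of its own random seed, and it spends $Y$ evaluations at $x_k$. The case $Y=1$ contains all black-box algorithms. We write $r_k=\|x_k-x^*\|$, and $\tilde x_n$ for the point of the $n^{th}$ evaluation.

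Cauwet \cite{cauwet} gave conditions under which a large constant $Y$ lets an evolution strategy keep its noise-free behaviour, and left open how $Y$ should be chosen. To choose, one has to know what resampling costs. We therefore ask for the best convergence that is possible with $Y$ resamplings. Since resampling lowers the noise, this includes asking for the best convergence at each noise strength.

\subsection{Convergence rates: log-linear and superlinear}

An algorithm has \emph{log-linear rate} $A$ if, for every $x^*$, almost surely,
\begin{equation}
\limsup_n\frac{\log\|\tilde x_n-x^*\|}{n}\leq-A.\label{loglin}
\end{equation}
We denote by $A^*(d,Y)$ the supremum of these rates over all algorithms that use $Y$ resamplings. An algorithm has \emph{order} $q>1$ if, for every $x^*$, almost surely, there is $c>0$ such that
\begin{equation}
\|\tilde x_n-x^*\|\leq\exp(-cq^n)\quad\mbox{for all large }n.\label{order}
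\end{equation}
Our impossibility results are proved for the closest point evaluated so far. They therefore also cover separate recommendations, which could be evaluated at a sparse sequence of steps.

\subsection{Additive noise model}

When the variance does not vanish at the optimum, the error decreases polynomially in $n$. Evolution strategies achieve such rates with a growing number of resamplings \cite{astete}. Lower bounds for all algorithms, with their dependence on $d$, are well developed \cite{jamieson,shamir,akhavan,zhang}. They give no information on the constant in Eq.~\ref{loglin}.

\subsection{Multiplicative noise model}

With $p$ a positive integer and $\xi$ a centred variable drawn afresh at each call, this model is
\begin{equation}
f(x,\omega)=\|x-x^*\|^p\,(1+\xi).\label{multip}
\end{equation}
The progress-rate theory of Beyer and Arnold \cite{beyerbook,rescaled,arnoldbeyer,weighted} approximates the speed of particular strategies in high dimension. Jebalia, Auger and Hansen \cite{jebalia} prove convergence or divergence of the scale-invariant $(1+1)$-ES according to the lower end of the noise distribution. Chen and Wild \cite{chenwild} analyse a random-direction method under bounded noise, and Uchida et al.\ \cite{uchida} adapt the number of resamplings in CMA-ES. The lower bounds of \cite{fournier} rely on the algorithm using only comparisons.

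These works concern particular algorithms or classes of algorithms. Theorem~\ref{main} gives the optimum over all algorithms, with its exact constant, as a function of the noise strength and of $Y$. We know of no published result that determines this function.

\subsection{A more general noise model}

The model of \cite{cauwet} is
\begin{equation}
f(x,\omega)=\|x-x^*\|^p+\|x-x^*\|^{pz/2}\,\xi,\label{general}
\end{equation}
which is Eq.~\ref{multip} for $z=2$. Lower bounds for slowly vanishing variance were obtained in \cite{decock} under a locality assumption on the algorithm. For $z>2$, \cite{cauwet} obtains log-linear convergence with high probability. Theorem~\ref{super} shows that the optimum is then superlinear and gives its order.

\section{Theoretical analysis}

Section~\ref{prel} contains two general lemmas. Section~\ref{secmult} treats $z=2$, and Section~\ref{secsuper} treats $z>2$.

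We write $\N_k$ for a standard normal vector in dimension $k$, $\KL$ for the Kullback--Leibler divergence, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Total variation is at most $\sqrt{2H^2}$. In a one-parameter family with Fisher information at most $I$, parameters at distance $u$ have $H^2\leq Iu^2/8$.

We call $\xi$ \emph{regular} if it is centred, has a finite fourth moment, and has an absolutely continuous density $h$ with $\int(1+t^2)h'(t)^2/h(t)\,dt<\infty$. Such a density is bounded. Gaussian noise is regular.

Put $\varphi(\alpha)=\sinh^2\alpha/\alpha$. This is an increasing bijection of $(0,\infty)$, and $\varphi(\alpha)/\alpha$ increases from $1$. We have $(\log\varphi)'\geq\coth\alpha\geq\max(1,1/\alpha)$, and $\varphi(\alpha)\leq2\alpha$ for $\alpha\leq1$. Hence, for $0<\eps<1$,
\begin{equation}
\varphi((1-\eps)\alpha)\leq e^{-\eps\max(1,\alpha)}\varphi(\alpha),\qquad \frac1\alpha\leq1+\frac2{\varphi(\alpha)}.\label{phi}
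\end{equation}

\subsection{Preliminaries: linear measurements and change of scale}\label{prel}

The first lemma explains where $\varphi$ comes from. It describes the eigenvalues of a precision matrix under linear measurements whose variance is proportional to the current squared error. The proof uses dual prices, as in von Neumann's growth model \cite{neumann}.

\begin{lemma}\label{prices}
Let $\beta>0$ and $\gamma=e^{2\beta/m}$. For $0\leq k\leq n$, let $\lambda_{k,1},\dots,\lambda_{k,m}$ be positive, with $\lambda_{0,j}=1$, and put $V_k=\sum_j1/\lambda_{k,j}$. Assume that for $k<n$
\[
\lambda_{k+1,j}\leq\lambda_{k,j+1}\quad(j<m),\qquad\sum_j(\lambda_{k+1,j}-\lambda_{k,j})\leq\frac{2m\varphi(\beta)}{V_k}.
\]
Then $V_n\geq m\gamma^{-m-n}$.
\end{lemma}

\begin{proof}
For $0\leq j\leq m$ let $\pi_j=1+(1-\gamma^{-j})(\gamma^{m-j}-1)$. Then $\pi_0=\pi_m=1$, $1\leq\pi_j\leq\gamma^m$, and
\[
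\gamma\pi_j-\pi_{j-1}=K\gamma^{-2j},\qquad K=(\gamma-1)\gamma^{m+1}.
\]
By the Cauchy--Schwarz inequality,
\[
V_k\,K\sum_{j=1}^m\gamma^{-2j}\lambda_{k,j}\geq K\Big(\sum_{j=1}^m\gamma^{-j}\Big)^2=\frac{4\sinh^2\beta}{1-1/\gamma}\geq2m\varphi(\beta).
\]
The two assumptions therefore give
\begin{align*}
\sum_j\pi_j\lambda_{k+1,j}&=\sum_j\lambda_{k+1,j}+\sum_{j<m}(\pi_j-1)\lambda_{k+1,j}\\
&\leq\sum_j(1+K\gamma^{-2j})\lambda_{k,j}+\sum_j(\pi_{j-1}-1)\lambda_{k,j}=\gamma\sum_j\pi_j\lambda_{k,j}.
\end{align*}
Thus $\sum_j\lambda_{n,j}\leq m\gamma^{m+n}$, and we conclude with $V_n\geq m^2/\sum_j\lambda_{n,j}$.\qed
\end{proof}

The second lemma turns a bound on the first $T$ steps into a bound at every scale. Let $\psi$ be a decreasing function with $\psi(r)\geq r^{-2}$ and $\psi(r/2)\leq B\psi(r)$. Suppose that the outcome of a step at distance $r$ has law $P_r$, with
\begin{equation}
H^2(P_r,P_{r'})\leq\Gamma\psi(r)(r-r')^2\quad\mbox{whenever }|r-r'|\leq r/2.\label{hell}
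\end{equation}
Define $S_n(w)=\sum_{k\leq n}\psi(\|x_k-w\|)$ and $\tau(u)=\inf\{n:S_n(x^*)>u\}$. Note that $r_k^2\geq1/u$ for all $k<\tau(u)$.

\begin{lemma}\label{scale}
Let $u,D,r_0>0$ and $0<\rho<1$, with $4Bu\rho^2D^2\leq1$. Assume that for every $\mu\in\R^d$ and every algorithm, $\P(\min_{k\leq T}r_k<r_0)\leq\delta_0$ when $x^*=\mu+\rho\N_d$. Then, when $x^*=\N_d$, every algorithm satisfies
\[
\P\big(\tau(B^2u+T\psi(r_0))<\tau(u)+T\big)\leq\delta_0+\P(\|\N_d\|>D)+\rho D\sqrt{2B\Gamma u}.
\]
\end{lemma}

\begin{proof}
Write $x^*=\mu+\rho Z$, with $\mu$ and $Z$ independent Gaussian vectors and $Z$ standard. Let $\nu=\inf\{n:S_n(\mu)>Bu\}$, and suppose that $\|Z\|\leq D$.

For $k<\nu$ we have $\|x^*-\mu\|\leq\|x_k-\mu\|/2$, so $S_k(x^*)\leq B^2u$. Moreover $\nu\geq\tau(u)$. Indeed, $S_n(x^*)\leq u$ implies $\|x^*-\mu\|\leq r_k/2$ for all $k\leq n$, and hence $S_n(\mu)\leq Bu$. So the event in the statement requires that $\nu<\infty$ and that $r_k<r_0$ for some $\nu\leq k<\nu+T$.

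Now modify the black box so that it answers the steps $k<\nu$ as if the optimum were $\mu$. Fix $\mu$ and $Z$ with $\|Z\|\leq D$. By Eq.~\ref{hell}, along every history the values of $H^2$ between true and modified outcomes add up to at most $\Gamma Bu\rho^2D^2$. By induction on the number of steps, the same bound holds for $H^2$ between the laws of the two runs. Their total variation distance is thus at most $\rho D\sqrt{2B\Gamma u}$.

In the modified run, $Z$ is independent of $\mu$, $\nu$ and the outcomes before step $\nu$. The assumption applies to the steps from $\nu$ on, and bounds the probability of the required event by $\delta_0$.\qed
\end{proof}

\subsection{Multiplicative case}\label{secmult}

\begin{theorem}\label{main}
Consider Eq.~\ref{multip} under one of the following assumptions:
\begin{enumerate}[(i)]
\item $1+\xi=\exp(\sigma\N_1-\sigma^2/2)$ with $0<\sigma\leq\sigma_0$, $Y\geq1$, and algorithms see all $Y$ values of each step;
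\item $p=2$, $\xi$ has a fixed regular law with variance $\sigma^2$, $Y\geq d^{2/3}$, and algorithms see the average of the $Y$ values, as in \cite{cauwet}.
\end{enumerate}
Let $\alpha>0$ be defined by
\begin{equation}
\frac{\sinh^2\alpha}{\alpha}=\frac{p^2Y}{8\sigma^2d}.\label{law}
\end{equation}
Then, as $d\to\infty$,
\[
A^*(d,Y)=(1+o(1))\,\frac{\alpha}{dY},
\]
uniformly in $Y$ and, in case (i), uniformly in $\sigma\in(0,\sigma_0]$.
\end{theorem}

\begin{corollary}\label{cost}
In case (i) with $\sigma$ fixed,
\[
\frac{A^*(d,Y)}{A^*(d,1)}=(1+o(1))\Big(\frac{\alpha}{\sinh\alpha}\Big)^2.
\]
In particular, this ratio tends to $1$ if and only if $Y=o(d)$.
\end{corollary}

\noindent{\bf Proof of Corollary \ref{cost}.} By Eq.~\ref{law}, $\frac{\alpha}{dY}=\frac{p^2}{8\sigma^2d^2}\big(\frac{\alpha}{\sinh\alpha}\big)^2$. Also $\alpha\to0$ if and only if $Y/d\to0$.\qed

\medskip\noindent{\bf Remarks.}
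\begin{itemize}
\item {\bf Interpretation.} A step measures essentially one linear form of $x^*$. If $Y\ll\sigma^2d$, each direction can be visited many times before the error halves, and only the total precision matters. If $Y$ is of order $\sigma^2d$ or more, rank-one updates cannot keep the error isotropic. The best profile of precisions is then geometric, and $(\alpha/\sinh\alpha)^2$ is the ratio of its harmonic mean to its arithmetic mean.
\item With $Y=1$, case (i) gives the optimal rate of black-box optimization at every bounded noise strength. The transition occurs for $\sigma$ of order $d^{-1/2}$. For $\sigma$ of order $1/d$, the scaling of progress-rate theory, the optimal rate is $(1+o(1))\log d/(2d)$.
\item Up to a constant factor, the noise in (i) is the ``Gaussian'' noise model of the BBOB testbed \cite{bbob}.
\end{itemize}

\noindent{\bf Proof of Theorem \ref{main}.} Fix $\eps\in(0,1/10)$ and let $d$ be large. Constants $C$ and terms $o(1)$ may depend on $\eps$, $p$, and $\sigma_0$ or the regular law. They do not depend on $Y$, on the algorithm, or on $\sigma$ in case (i).

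\smallskip\noindent{\bf Sketch of proof.} Lemma~\ref{noise} collects what we need about the noise, and Lemma~\ref{upper} attains the rate. For the converse, Lemma~\ref{block} shows that, given $o(d)$ bits of advice about $x^*$, a long run of any algorithm is close to a sequence of linear Gaussian measurements. Lemma~\ref{prices} limits the progress of such a sequence, and Lemma~\ref{scale} repeats this limit at all scales.

\smallskip
We first normalize the problem. Put
\[
s^2=\frac{4\sigma^2}{p^2Y},\qquad\mbox{so that}\qquad\varphi(\alpha)=\frac1{2ds^2}.
\]
In both cases, step $k$ is equivalent to one \emph{observation} $r_k^2\zeta$, with a fresh $\zeta$ of mean~$1$. In case (ii), $\zeta$ is the average of $Y$ copies of $1+\xi$. In case (i), the logarithms of the $Y$ values are Gaussian. Their deviations from their mean are independent of that mean and have a known law, so the algorithm can simulate them. Rescaling the power $2/p$ of the geometric mean gives $\zeta=\exp(s\N_1-s^2/2)$.

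We must show that the optimal rate \emph{per step} is $(1+o(1))\alpha/d$. Let $\eta=d^{-2/5}$.

\begin{lemma}\label{noise}
The following hold, with variables standing for their laws.
\begin{enumerate}[(a)]
\item $H^2(e^u\zeta,\zeta)\leq Cu^2/s^2$ for all real $u$.
\item There are a strictly increasing map $\chi:\R\to\R$ and $\delta\leq Cd^{-1/3}/(1+ds^2)$ such that
\[
\KL\big((1+t)\zeta\,\big\|\,\chi(t'+s\N_1)\big)\leq\delta\quad\mbox{whenever }|t|\leq2\eta,\ |t-t'|\leq s/d.
\]
\item If $s^2\leq d^{-1/2}$, then $\Var\,\zeta=(1+o(1))s^2$. Moreover, for independent copies, $Z=\max(|\zeta_1|,|\zeta_2|)$ satisfies $\E Z\to1$ and $\E Z^{-1}\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In case (i), the left side is $1-e^{-u^2/(8s^2)}$. In case (ii), the family $e^u(1+\xi)$ has a constant finite Fisher information. Moreover $H^2$ is subadditive over independent copies and does not increase when they are averaged.

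(b) In case (i) with $s^2\geq1/d$, take $\chi(v)=e^{v-s^2/2}$. The divergence is $(\log(1+t)-t')^2/(2s^2)\leq C(\eta^4/s^2+d^{-2})$, which suffices.

Otherwise $s^2\leq Cd^{-2/3}$, and we take $\chi(v)=1+v$. Let $\Delta$ be the divergence of $\zeta$ from the Gaussian law with the same mean and variance. In case (i),
\[
\Delta=\tfrac12\log\frac{e^{s^2}-1}{s^2}+\frac{s^2}2=O(s^2).
\]
In case (ii) we use the following result of \cite{bobkov}: for i.i.d.\ variables with a finite fourth moment and a finite divergence from the Gaussian, the average of $Y$ of them has $\Delta=O(1/Y)$. It applies because $h$ is bounded. The divergence in (b) is $\Delta$ plus the divergence between two Gaussian laws, with means $1+t$, $1+t'$ and variances $(1+t)^2\Var\,\zeta$, $s^2$. It is therefore $O(s^2+\eta^2)=O(d^{-2/3})$, while $1+ds^2=O(d^{1/3})$.

(c) Only $\E Z^{-1}\to1$ in case (ii) needs an argument. The density of $\zeta$ is at most $CY$ and $\E(\zeta-1)^4\leq CY^{-2}$. So $\P(Z\leq u)\leq C\min(Y^2u^2,Y^{-4})$ for $u\leq1/2$. Hence $\int_0^{1/2}\P(Z\leq u)u^{-2}du=O(1/Y)$ and $\E[Z^{-1};Z\leq1/2]\to0$. Since $Z\to1$ in probability, the claim follows.\qed
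\end{proof}

Alg.~\ref{alg} probes at a distance comparable to the current error and then takes a shorter step, as in Beyer's rescaled mutations \cite{rescaled}. Its directions are orthogonal, as in \cite{wang}, and it cycles through them.

\begin{algorithm}
\begin{algorithmic}
\STATE{{\bf Parameters:} $g>1$; $M=\lceil d^{1/4}\rceil$; a partition of $\{1,\dots,d\}$ into $b=\lceil\sqrt d\rceil$ blocks of size at most $\ell=\lceil d/b\rceil$.}
\STATE{$c\leftarrow0$}
\FOR{$n=0,1,2,\dots$}
\STATE{Take two observations $y',y''$ at $c$ and set $\rho=\max(|y'|,|y''|)^{1/2}$.}
\STATE{Take $M$ more observations at $c$ and let $\bar y$ be their mean.}
\STATE{For each $j$ in block $n\bmod b$, observe $y_j$ at $c+\rho e_j$ and set $\hat w_j=(y_j-\bar y-\rho^2)/(2\rho)$.}
\STATE{$c\leftarrow c-(1-1/g)\sum_j\hat w_je_j$}
\ENDFOR
\end{algorithmic}
\caption{\label{alg}Cyclic search in the canonical basis $(e_j)$. If $\rho=0$, which almost surely means $c=x^*$, the point $c$ is left unchanged.}
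\end{algorithm}

\begin{lemma}\label{upper}
Some algorithm has log-linear rate at least $(1-\eps-o(1))\alpha/d$ per step.
\end{lemma}

\begin{proof}
We may assume $s^2\leq d^{-1/2}$. Otherwise we are in case (i), and we repeat each step $N=\lceil s^2\sqrt d\rceil$ times. This divides $s^2$ by $N$. It multiplies $\alpha$ by $(1+o(1))N$, because $\alpha=o(1)$ both before and after the change.

Run Alg.~\ref{alg} with $\beta=(1-\eps)\alpha$ and $g=e^{2\beta}$. Consider one iteration, with $w=c-x^*$ and $R=\|w\|$. We have $y_j=(R^2+\rho^2+2\rho w_j)\zeta_j$, so $\hat w_j$ is unbiased for $w_j$ given $\rho$. By Minkowski's inequality and $2\rho R\leq R^2+\rho^2$, the conditional variances add up, over the block, to at most
\[
\frac{\Var\,\zeta}{4\rho^2}\Big((\sqrt\ell+1)^2(R^2+\rho^2)^2+\frac{\ell R^4}M\Big).
\]
Since $\rho^2=R^2Z$, Lemma~\ref{noise}(c) shows that this has expectation $vR^2$, with $v=(1+o(1))s^2d/b$.

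Let $U_{n,1},\dots,U_{n,b}$ be the expected squared norms of the blocks of $w$ before iteration $n$, listed in the order of their next update. Then
\[
U_{n+1,i}=U_{n,i+1}\quad(i<b),\qquad U_{n+1,b}\leq g^{-2}U_{n,1}+(1-1/g)^2v\sum_iU_{n,i}.
\]
Put $\gamma=g^{1/b}$. A bound $U_{n,i}\leq C_0\gamma^{-n-i}$ passes from $n$ to $n+1$ provided that
\[
g^{-2}+\frac{(1-1/g)^3v}{1-1/\gamma}\leq\frac1g,\qquad\mbox{that is,}\qquad4v\sinh^2\beta\leq1-e^{-2\beta/b}.
\]
As $1-e^{-u}\geq ue^{-u}$, it is enough that $(1+o(1))\varphi(\beta)/\varphi(\alpha)\leq e^{-2\beta/b}$. By Eq.~\ref{phi}, this holds for large $d$, uniformly in $\alpha$.

Thus $\E(R^2+\rho^2)=O(\gamma^{-n})$ at iteration $n$. By Markov's inequality and the Borel--Cantelli lemma, all search points converge almost surely at rate $\beta/b$ per iteration. An iteration takes at most $\ell+M+2=(1+o(1))d/b$ steps.\qed
\end{proof}

We turn to the converse. The next proof updates a reference point only when it predicts badly, and takes a union bound over the short records of these updates. This device is borrowed from private and adaptive data analysis \cite{hardt,dwork}.

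\begin{lemma}\label{block}
There are $L$ and $T$, depending on $d$ and $s$, with
\[
\log d+|\log s|+\log T=o(L),\qquad T\geq(1-5\eps)\frac{dL}{2\alpha},
\]
such that for $x^*=\N_d$ and every algorithm, $\P(\min_{k\leq T}r_k^2<e^{-L})=o(1)$.
\end{lemma}

\begin{proof}
We condition on the seed, so that the algorithm is deterministic, and we extend it arbitrarily to all real observations. Let $\rd(a)$ be the smallest integer power of $1+s/d$ that is at least $a$. Put $\Lambda=\log(1/s)$.

We stop the run after $T$ steps, or earlier if it \emph{fails} in a sense defined below. If $\|x^*\|^2>2d$, which has probability $o(1)$, we stop it at once and do not count this as a failure. At each step before the stop we shall define, from $x^*$ and the past, numbers $\hat r$ and $t'$ such that
\begin{equation}
t=r_k^2/\hat r^2-1\quad\mbox{satisfies}\quad|t|\leq2\eta,\quad|t-t'|\leq s/d.\label{tt}
\end{equation}
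The true observation is $\hat r^2(1+t)\zeta$. Let $\Q$ be the joint law of $x^*$ and the stopped run when each observation is replaced by $\hat r^2\chi(t'+s\N_1)$, with fresh Gaussian noise. By Lemma~\ref{noise}(b) and the chain rule, $\KL(\P\|\Q)\leq T\delta$. The data-processing inequality then gives
\begin{equation}
\P({\rm failure})\leq\frac{T\delta+\log2}{\log(1/\Q({\rm failure}))}.\label{transfer}
\end{equation}

\noindent$\bullet$ {\bf Case 1: $\Lambda\leq d^{1/30}$.} Put
\[
L=d^{1/15},\quad m=d-\lceil\eps d\rceil,\quad\beta=\frac{\alpha}{(1-\eps)^3},\quad\gamma=e^{2\beta/m},\quad T=\Big\lfloor\frac L{\log\gamma}\Big\rfloor-m.
\]
Here $\beta=O(d^{1/30})$, so $T=(1-o(1))mL/(2\beta)$. By Eq.~\ref{phi}, $T\leq CLd(1+ds^2)$. The requirements on $L$ and $T$ follow, and $T\delta=o(d)$.

\emph{Construction.} We maintain a centre $c$, initially $0$, and a matrix $J$, initially the identity. At all times $R=\|x^*-c\|$, $\hat R^2=\rd(R^2)$, and $V$ is the sum of the inverses of the $m$ largest eigenvalues of $J$. The run fails as soon as
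\[
R^2<(1-\eps)V.
\]
Step $k$ has two parts.
\begin{enumerate}
\item While $|\langle x_k-c,x^*-c\rangle|>\eta R\|x_k-c\|$, \emph{move} $c$ by the distance $\eta\hat R$ along the line through $x_k$, in the direction that makes an acute angle with $x^*-c$.
\item Put $\hat r^2=\|x_k-c\|^2+\hat R^2$, $a=-2(x_k-c)/\hat r^2$ and $t'=\langle a,x^*-c\rangle$. Take the observation, and add $aa^\top/s^2$ to $J$.
\end{enumerate}
A move decreases $R^2$ by at least $\eta^2(2R\hat R-\hat R^2)\geq\eta^2R^2/2$, so the loop ends or the run fails. In the second part,
\[
\|a\|\leq1/\hat R\leq1/R,\qquad|t'|\leq\eta,\qquad t-t'=(R^2-\hat R^2)/\hat r^2.
\]
This proves Eq.~\ref{tt}.

\emph{Progress before failure.} Each update of $J$ is positive semidefinite of rank at most one. Hence no eigenvalue decreases, and the old and new eigenvalues interlace. The trace increases by
\[
\frac{\|a\|^2}{s^2}\leq\frac{2d\varphi(\alpha)}{(1-\eps)V}\leq\frac{2m\varphi(\beta)}V,
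\]
because $m\geq(1-\eps)^2d$ and $\varphi(\beta)\geq(\beta/\alpha)\varphi(\alpha)$. Lemma~\ref{prices} applies to the $m$ largest eigenvalues, in increasing order, and gives $V\geq me^{-L}$ throughout. Until failure we thus have $R^2\geq2e^{-L}$. When the loop ends, $r_k^2\geq(1-\eta^2)R^2\geq e^{-L}$. It remains to show that failure is unlikely.

\emph{Records.} The \emph{record} of a failed run lists the initial $\hat R$ and the step at which failure occurs. For each move, it also lists the step, the direction (one bit) and, unless that move causes the failure, the new $\hat R$.

Before failure, $R^2$ lies in $[e^{-L},2d]$. So there are at most $CL/\eta^2$ moves, and at most $CLd/s$ possible values of $\hat R$. The logarithm of the number of records is therefore at most
\[
CL\eta^{-2}\log(CTLd/s)=O(d^{9/10}).
\]

\emph{One record.} Fix a record. Its \emph{replay} is the run in which the moves and the values of $\hat R$ are read from the record, whatever $x^*$ is, and the observations are $\hat r^2\chi(t'+s\N_1)$. A prescribed move with $x_k=c$ is skipped. With the same $x^*$ and the same noise, a failed $\Q$-run coincides with the replay of its own record.

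In a replay, $c$, $\hat r$ and $a$ are functions of the past observations. Each observation thus reveals exactly $\langle a,x^*\rangle+s\N_1$. By Bayes' formula, at the recorded moment of failure, $x^*$ is conditionally Gaussian with covariance $J^{-1}$, and $c$ is known.

We now use a chi-square lower tail bound, as in \cite{laurent}. Let $v_1\geq\dots\geq v_d$ be the eigenvalues of $J^{-1}$, and put $v_*=v_{d-m}$ and $W=\sum_j\min(v_j,v_*)$. Then $W\geq V$ and $W\geq\eps dv_*$. Whatever the conditional mean of $x^*$, for $u>0$ the conditional Laplace transform satisfies
\[
\E e^{-uR^2}\leq\prod_j\big(1+2u\min(v_j,v_*)\big)^{-1/2}\leq e^{-uW+u^2v_*W}.
\]
Taking $u=\eps/(2v_*)$ shows that $R^2<(1-\eps)V$ has probability at most $e^{-\eps^3d/4}$ in the replay.

Summing over the records gives $\Q({\rm failure})\leq e^{-\eps^3d/4+o(d)}$. Since $T\delta=o(d)$, Eq.~\ref{transfer} concludes this case.

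\smallskip\noindent$\bullet$ {\bf Case 2: $\Lambda>d^{1/30}$.} Now $\alpha=(1+o(1))\Lambda$. The choices $L=\Lambda^2$ and $T=\lfloor(1-\eps)dL/(2\Lambda)\rfloor$ meet the requirements. The run fails as soon as $r_k^2<e^{-L}$. Before that, $\hat r^2=\rd(r_k^2)$ and $t'=0$ satisfy Eq.~\ref{tt}.

If $\|x_k\|^2\leq8d$, then $r_k^2\in[e^{-L},18d]$. Otherwise $r_k/\|x_k\|\in[1/2,3/2]$. In both cases $\hat r$ lies in a list, determined by $x_k$, of at most $5Ld/s$ values. Record the step of failure and the positions in these lists. There are at most
\[
T(5Ld/s)^T\leq e^{(1-\eps+o(1))dL/2}
\]
records. In a replay, the points are independent of $x^*$, and a ball of radius $e^{-L/2}$ has Gaussian measure at most $e^{-dL/2}$. Hence $\Q({\rm failure})\leq e^{-(\eps-o(1))dL/2}$. As $T\delta=o(dL)$, Eq.~\ref{transfer} concludes again.\qed
\end{proof}

\noindent{\bf End of the proof of Theorem \ref{main}.} By Lemma~\ref{noise}(a), Eq.~\ref{hell} holds with $\psi(r)=r^{-2}$, $B=4$ and $\Gamma=C/s^2$. For $u\geq1$, apply Lemma~\ref{scale} with
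\[
D^2=2d,\qquad\rho^2=\frac{\min(1,s^2)}{d^2u},\qquad r_0^2=\rho^2e^{-L}.
\]
The model is invariant under translation and scaling, so Lemma~\ref{block} provides $\delta_0=o(1)$. For $x^*=\N_d$ we obtain, uniformly in $u\geq1$,
\[
\P\big(\tau(ue^{L'})<\tau(u)+T\big)=o(1),\qquad L'=\log\Big(16+\frac{Td^2e^L}{\min(1,s^2)}\Big)=(1+o(1))L.
\]
Call $j$ \emph{bad} if this event occurs for $u=e^{jL'}$. By Fatou's lemma, the lower density of the bad indices has expectation $o(1)$. So, with probability $1-o(1)$, we have $\tau(e^{jL'})>(1-\eps)jT$ for infinitely many $j$. For these $j$, the first $(1-\eps)jT$ steps all satisfy $r_k^2\geq e^{-jL'}$. Therefore, with probability $1-o(1)$,
\[
\limsup_n\frac1n\log\min_{k\leq n}r_k\geq-\frac{L'}{2(1-\eps)T}\geq-\frac{1+o(1)}{(1-\eps)(1-5\eps)}\cdot\frac\alpha d.
\]
No algorithm can thus have a better rate for every $x^*$. Since $\eps$ is arbitrary, this and Lemma~\ref{upper} prove the theorem.\qed

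\subsection{Faster decreasing noise}\label{secsuper}

For $z>2$, the relative noise tends to $0$ during the run. The answer is then exact in every dimension.

\begin{theorem}\label{super}
Consider Eq.~\ref{general} with $z>2$, a regular $\xi$, and any $d,Y\geq1$. Put $\kappa=p(z-2)/2$ and $q^*=(1+\kappa)^{1/(dY)}$.
\begin{enumerate}[(i)]
\item Some algorithm using $Y$ resamplings has order $q^*$.
\item For every algorithm using $Y$ resamplings, every $q>q^*$ and Lebesgue-almost every $x^*$, almost surely $\|\tilde x_n-x^*\|\geq\exp(-q^n)$ for all large $n$.
\end{enumerate}
\end{theorem}

The converse rests on the fact that $d-1$ exact distances do not locate a point.

\begin{lemma}\label{exact}
Let $x^*=\N_d$, and let each step reveal $r_k$ exactly. For $0<\delta<1$ and $D>0$, every algorithm satisfies
\[
\P\big(\min_{k\leq d}r_k<\delta^d\big)\leq\P(\|\N_d\|>D)+C_d\,\delta\,(D+2)^d.
\]
\end{lemma}

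\begin{proof}
Let $w_k$ be the distance from $x^*$ to the affine hull of $x_1,\dots,x_k$. We may assume that the algorithm is deterministic and that these points are affinely independent. Indeed, the distance to a point of the current hull can be computed from the earlier distances, so the step can be spent outside the hull. All $d$ original points then lie in the final hull, and it suffices to bound $\P(w_d\leq\delta^d)$.

For $k<d$, the optima that produce given first $k$ distances form a sphere of dimension $d-k$ and radius $w_k$. The conditional law of Lebesgue measure on this sphere is uniform. This follows from polar coordinates for $k=1$, and then by induction, because each new distance slices the sphere by parallel hyperplanes.

Suppose $w_k>\delta^k$. On the sphere, $\{w_{k+1}\leq\delta^k\}$ consists of two caps of diameter at most $2$. The set $\{w_{k+1}\leq\delta^{k+1}\}$ takes a fraction at most $\delta$ of each cap. Hence
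\[
{\rm vol}\{\|x^*\|\leq D,\ w_k>\delta^k,\ w_{k+1}\leq\delta^{k+1}\}\leq\delta\,{\rm vol}\{\|x^*\|\leq D+2\}.
\]
Sum over $k<d$, add ${\rm vol}\{w_1\leq\delta\}$, and bound the Gaussian density by $1$.\qed
\end{proof}

\noindent{\bf Proof of Theorem \ref{super}.} Constants may now depend on all parameters of the model.

(ii) The score of one evaluation with respect to $\log r$ is
\[
-(p+\kappa)-\big((p+\kappa)\xi+pr^{-\kappa}\big)h'(\xi)/h(\xi).
\]
So Eq.~\ref{hell} holds with $\psi(r)=r^{-2}+r^{-2-2\kappa}$ and constants $B$ and $\Gamma$. For a large integer $j$, apply Lemma~\ref{scale} with
\[
u=e^j,\qquad T=d,\qquad D=j,\qquad\rho=j^{-3}e^{-j/2},\qquad r_0=\rho\,j^{-d(d+2)}.
\]
Noisy values can be simulated from exact distances. Thus Lemma~\ref{exact}, with $\delta=j^{-d-2}$, provides $\delta_0=O(j^{-2})$. We get
\[
\P\big(\tau(j^Ce^{(1+\kappa)j})<\tau(e^j)+d\big)=O(j^{-2}).
\]
Let $\kappa'>\kappa$. By the Borel--Cantelli lemma, there is almost surely $u_0>1$ such that $\tau(u^{1+\kappa'})\geq\tau(u)+d$ for all $u\geq u_0$. By iteration, the first $id$ steps satisfy $\log(1/r_k^2)\leq(1+\kappa')^i\log u_0$. This proves (ii) for $x^*=\N_d$, and hence for almost every $x^*$.

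(i) We use only the first value of each step. The map $F(v)=(\|e_l-v\|^p)_{l\leq d}$ has Jacobian $-p\,{\rm Id}$ at $0$. It therefore has a Lipschitz local inverse on a bounded neighbourhood $\Omega$ of $F(0)$. Put $\rho_j=\exp(-(1+\kappa)^j-j)$, so that $\rho_j^{1+\kappa}=e^{1-\kappa j}\rho_{j+1}$.

The algorithm runs epochs $i=1,2,\dots$. Epoch $i$ first averages $\lceil\rho_i^{-3p}\rceil$ values at each of $0,e_1,\dots,e_d$. It raises the absolute averages to the power $2/p$, and computes an estimate $c$ from the identity $2x_l^*=1+\|x^*\|^2-\|x^*-e_l\|^2$. By Chebyshev's inequality, $\|c-x^*\|/\rho_i\to0$ in probability as $i\to\infty$.

The epoch then runs cycles $j=i,i+1,\dots$. Cycle $j$ collects the vector $y$ of values at $c+\rho_je_1,\dots,c+\rho_je_d$. If $y/\rho_j^p\notin\Omega$, the epoch ends. Otherwise $c$ is replaced by $c+\rho_jF^{-1}(y/\rho_j^p)$.

With probability $1-O(1/i)$, for every $j\geq i$ the noise variables of cycle $j$ are at most $j$ in absolute value. Suppose that this holds and that $v=(x^*-c)/\rho_j$ is small. Then $y/\rho_j^p=F(v)+O(j\rho_j^\kappa)$ lies in $\Omega$ for large $i$, and the new error is
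\[
O(j\rho_j^{1+\kappa})=O(je^{-\kappa j})\,\rho_{j+1}.
\]
So $v$ is again small at the next cycle. The probability that epoch $i$, once started, never ends thus tends to $1$. Almost surely, some epoch never ends.

In that epoch, all values of cycle $j$ are $O(\rho_j^p)$, since $\Omega$ is bounded. For $w>0$ and $t\leq1/2$,
\[
\P(|1+w\xi|\leq t)\leq C\min(t/w,w^2)\leq Ct^{2/3}.
\]
By the Borel--Cantelli lemma, the value of step $k$ is eventually at least $k^{-3}r_k^p$ in absolute value. Hence $r_k=O(k^3\rho_j)$ during cycle $j$. A cycle costs $dY$ evaluations, so Eq.~\ref{order} holds with $q=q^*$.\qed

\section{Consequences: how many resamplings?}

For multiplicative noise, Theorem~\ref{main} singles out the scale $Y_c=8\sigma^2d/p^2$. The table shows the fraction of the optimal rate that remains with $Y$ resamplings. Its entries are numerical solutions of Eq.~\ref{law}, not simulations.

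\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{l|cccccc}
$Y/Y_c$ & $0.1$ & $0.5$ & $1$ & $2$ & $10$ & $100$\\\hline
$\alpha$ & $0.100$ & $0.465$ & $0.808$ & $1.23$ & $2.26$ & $3.64$\\
$(\alpha/\sinh\alpha)^2$ & $0.997$ & $0.93$ & $0.81$ & $0.62$ & $0.23$ & $0.036$
\end{tabular}
\end{center}

Well below $Y_c$, resampling costs almost nothing. Well above it, the remaining fraction is equivalent to $\frac{Y_c}{2Y}\log\frac Y{Y_c}$, and no algorithm can recover the loss.

Progress-rate theory predicts that a $(1,\lambda)$-ES with fixed $\lambda$ needs a relative noise of order $1/d$, hence $Y$ of order $\sigma^2d^2$ \cite{beyerbook}. By Corollary~\ref{cost}, every algorithm that resamples this much loses a factor of order at least $d/\log d$.

For $z>2$, Theorem~\ref{super} shows that the best asymptotic choice is $Y=1$: using $Y$ resamplings divides the logarithm of the optimal order by $Y$.

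\section{Conclusion}

We have determined the best convergence available with a given number of resamplings on the noisy sphere. For multiplicative noise in high dimension, it is given by Eq.~\ref{law}, from strong noise down to arbitrarily weak noise. For faster decreasing noise, it is superlinear with an explicit order. The converses hold for all algorithms, without any locality or comparison assumption.

\smallskip\noindent{\bf Further work.} Theorem~\ref{main} is asymptotic in $d$, and we do not know the exact rate in a fixed dimension. Our algorithms use fitness values and the parameters of the model. It would be interesting to know whether a rank-based strategy with orthogonal mutations can attain Eq.~\ref{law} when $Y$ is of order $Y_c$.

\end{document}
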